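# Polynomial-Time Value Approximation for Mixed Observability Systems with One Hidden Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixed observability system, part of the state is seen exactly and the rest is hidden. Planning is expected to be cheap when the hidden part is small, but the usual guarantees grow with the horizon, and without discounting the value of a general partially observable system cannot be approximated by any algorithm. We prove that when the hidden part is one bit, the optimal value can be approximated within $\varepsilon$ in time polynomial in $1/\varepsilon$ and the size of the model. The bit may change, be controlled and be sensed in any way. The result covers goal probabilities, parity objectives, long-run averages of observed rewards, and discounted rewards with the discount factor written in binary. For goal and parity objectives, whether the value equals one is decidable in polynomial time. All of this holds even though near-optimal policies may need a number of steps given by a tower of exponentials.

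## Introduction

A basic use of a model is to find out how well an agent can do. For a Markov decision process (MDP), linear programming answers this in polynomial time, with or without discounting. For a partially observable MDP (POMDP), no algorithm can even approximate the best probability of reaching a goal (Madani, Hanks, and Condon 2003).

Many systems lie between these extremes. A robot may know its own position and be unsure only whether someone is waiting for it. Mixed observability MDPs (MOMDPs) model this by splitting the state into a visible and a hidden part (Ong et al. 2010). Ong, Grinberg, and Pineau (2013) introduced the predictive counterpart, the MO-PSR, and showed that the dimension of its operators is bounded by the size of the hidden part. They expected the smaller representation to make planning cheaper, and left this for future work.

For short horizons, low dimension is known to help (Even-Dar, Kakade, and Mansour 2005). For unbounded horizons much less is known. Even when the hidden part is one bit that never changes, the approximation algorithm of Raskin and Sankur (2014) uses doubly exponential space.

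We show that one hidden bit costs only a polynomial factor, with no assumption on its dynamics. Our main result, Theorem 3, is a fully polynomial additive approximation scheme for goal, discounted, average and parity objectives. Value iteration cannot achieve this: Theorem 4 shows that it may need a non-elementary number of iterations.

The algorithm solves a linear program over piecewise polynomials, and its analysis rests on two facts. First, the value function has a nearby upper bound that satisfies the Bellman inequalities exactly and that a small basis represents with exponentially small error. Second, exponentially small errors are harmless over an infinite horizon, provided that we add constraints describing what an agent can achieve by retrying indefinitely.

## Technical Background

A *system* has a set $\mathcal X$ of $n$ visible states, a hidden bit $y\in\{0,1\}$, and finite sets $\mathcal A$ and $\mathcal O$ of actions and observations. The available actions may depend on the visible state. Each observation $o$ determines the next visible state $x(o)$. The dynamics are given by nonnegative $2\times2$ matrices $B^x_{ao}$. Entry $(y,y')$ is the probability of observing $o$ and moving to hidden state $y'$ when action $a$ is taken in $(x,y)$. These are the MO-PSR operators in the basis of hidden states. We write $B_o$ when $x$ and $a$ are clear.

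A *state* is a pair $s=(x,b)$, where $b=(1-p,p)$ is the belief about the hidden bit. The state space is $\mathcal S=\mathcal X\times[0,1]$, and $b_{\min}(s)$ is the least positive coordinate of $b$. With $|\cdot|$ denoting the sum of coordinates, put

$$(P_af)(x,b)=\sum_{o:\,bB_o\neq0}|bB_o|\;f\big(x(o),\,bB_o/|bB_o|\big).$$

The states on the right are the *successors* of $s$ under $a$. A function $f$ is *excessive* if $P_af\le f$ for all $a$. Convexity and Lipschitz constants always refer to the variable $p$. The operator $P_a$ preserves convexity and continuity. The *extreme points* of a closed set $C\subseteq\mathcal S$ are its points of least and greatest $p$ at each $x$. Its *hull* fills in the intervals between them.

Policies depend on past actions and observations. The *value* of an objective is the supremum of its expectation over policies. Rewards $r(x,a,o)\in[0,1]$ are observable, as in a predictive model. We consider four objectives.

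- *Goal:* reach a given visible state.
- *Discounted:* $\lambda\sum_{t\ge0}(1-\lambda)^tr_t$, for a given $\lambda\in(0,1)$.
- *Average:* $\liminf_N\frac1N\sum_{t<N}r_t$.
- *Parity:* visible states have integer priorities, and the least priority seen infinitely often must be even.

All data are rational and written in binary, with total length $L$. All matrix entries are multiples of some $\mu\ge2^{-L}$, where $1/\mu$ is an integer. A number is *moderate* if it lies between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$. All such polynomials are fixed and do not depend on the system.

We will reduce each objective to a *stopping problem*. Here each $x$ carries a finite nonempty set of vectors $\alpha\in[0,1]^2$. The agent may stop at any time, choose a vector at its visible state, and receive $\alpha(y)$. It receives $0$ if it never stops. Let $G(x,b)=\max_\alpha b\cdot\alpha$ be the stopping payoff. The value $V$ is the increasing limit of the convex functions

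$$V_0=G,\qquad V_{j+1}=\max\big(G,\max_aP_aV_j\big).$$

Each policy has payoff $b\cdot\alpha$ for some $\alpha\in[0,1]^2$. Hence $V$ is convex, $1$-Lipschitz and excessive, and

$$V(x,b)=\max_{\alpha\in K_x}b\cdot\alpha,\qquad K_x=\{\alpha\in[0,1]^2:\ b\cdot\alpha\le V(x,b)\text{ for all }b\}.$$

Since $V$ is excessive,

$$\alpha_o\in K_{x(o)}\text{ for all }o\quad\Longrightarrow\quad\bar\alpha:=\sum_oB^x_{ao}\alpha_o\in K_x.\tag{1}$$

**Lemma 1.** *Let $C$ be closed. Suppose that at every extreme point $e$ of $C$ we have $G(e)\le u$, and that every action either has all its successors from $e$ in $C$ or satisfies $P_aV(e)\le u$. Then $V\le u$ on $C$.*

*Proof:* By induction on $j$, we have $V_j\le u$ at the extreme points, and hence on $C$ by convexity. ∎

An action is *merging* at $x$ if some $B^x_{ao}$ has a column with two positive entries. A system is in *normal form* if every matrix with a zero row has at most one positive entry.

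Any stopping problem can be put in normal form. Split each offending transition into two steps. The first keeps the hidden bit and enters a fresh visible state with $G=0$. The second redraws the bit according to the normalized nonzero row. Values at the old states do not change. In normal form, each matrix of a non-merging action has at most one positive entry in every row and column.

## Planning in mixed observability systems with one hidden bit

An agent that can undo its failures can wait for an arbitrarily unlikely sequence of observations. We first compute what this achieves, and then present the algorithm.

### Traps

At each $x$ there are three *cells*: the two *vertices*, where the hidden bit is known, and the *open cell* $0<p<1$. The cell of a successor depends only on the current cell, the action and the observation. A *region* is a closed union of cells.

Fix a region $Z$. An action is *safe* at $s\in Z$ if all its successors lie in $Z$. This depends only on the cell of $s$. An action safe on an open cell is safe at its two vertices, because $Z$ is closed. A *trap* is a nonempty closed subset of $Z$ that contains all successors of its points under safe actions.

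For each open cell in $Z$, with visible state $x$, introduce two *ports* $(x,0)$ and $(x,1)$. The *odds* of a belief at port $(x,y)$ are $b(y)/b(1-y)$. We identify a port with the vertex where its odds are infinite.

Suppose that a safe action and an observation, with matrix $B$, lead from the open cell at $x$ to the open cell at $x'$. For each $y$, draw an arc from $(x,y)$ to $(x',y')$, where $y'=y$ if $\det B\ge0$ and $y'=1-y$ otherwise. Along this arc the odds change by

$$g(\rho)=\frac{B(y,y')\,\rho+B(1-y,y')}{B(y,1-y')\,\rho+B(1-y,1-y')}.$$

The map $g$ is nondecreasing and $g(\rho)/\rho$ is nonincreasing. The same holds for the composition $g_w$ along any walk $w$. We extend these maps to $[0,\infty]$ by continuity.

For a closed walk $w$, let $t(w)=\sup\{\rho\in(0,\infty):g_w(\rho)>\rho\}$, with $\sup\emptyset=0$. Iterating $g_w$ from any $\rho\in(0,t(w))$ converges to $t(w)$, and

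$$g_w(\rho)\le\max(\rho,t(w))\quad\text{for all }\rho.\tag{2}$$

Let $t_v$ be the largest $t(w)$ over closed walks of length at most $2n$ at port $v$, or $0$ if there are none.

The *cell graph* of $Z$ has an edge from each cell to the cells of its successors under safe actions. It also has an edge from an open cell to its vertex $v$ whenever $t_v=\infty$.

Let $Q$ be a set of cells closed under these edges. Its *seeds* are the non-vertex successors of its vertices under safe actions. We may add one *extra seed*, with $p=1/2$, in an open cell of $Q$. For each port $u$ of an open cell in $Q$, let $\sigma_u$ be the maximum of $t_u$ and the odds of the seeds at $u$. Put

$$\rho_v=\max\{g_w(\sigma_u):\ w\text{ is a simple, possibly empty, path from such a port }u\text{ to }v\}.$$

The set $C(Q)$ consists of the vertices in $Q$ and, for each open cell in $Q$, the beliefs at that visible state whose odds at both ports $v$ are at most $\rho_v$.

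**Lemma 2.**

(a) *A trap that meets a cell meets every cell reachable from it.*

(b) *$C(Q)$ meets only cells of $Q$, and is a trap if it is nonempty.*

(c) *If no extra seed is used, $C(Q)$ lies in the hull of every trap that meets all cells of $Q$.*

(d) *There is a moderate $\kappa\le1$ such that $b_{\min}(e)\ge\kappa$ at every extreme point of $C(Q)$. The cell graph is computable in polynomial time. The extreme points can be found to accuracy $2^{-k}$ in time $\mathrm{poly}(L,k)$.*

*Proof:* (a) This is immediate for successor edges. If $t_v=\infty$, iterate the corresponding walk and use that traps are closed.

(b) Every arc $u\to v$ satisfies $g(\rho_u)\le\rho_v$. Indeed, append the arc to a path attaining $\rho_u$. The result is either simple, or a simple path to $v$ followed by a simple cycle at $v$. In the second case apply (2). Thus a safe successor of a non-vertex point of $C(Q)$ either obeys the bounds on the odds or is a vertex in $Q$. A safe successor of a vertex in $Q$ is a seed or a vertex in $Q$.

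It remains to show that $\rho_v=\infty$ implies that the vertex $v$ is in $Q$. Arcs take finite odds to finite odds. So the path attaining $\rho_v$ starts at a port with $t_u=\infty$, and each of its arcs has $g(\infty)=\infty$. Such an arc makes its second vertex a safe successor of its first.

(c) The trap contains the vertices in $Q$, and so contains the seeds. Let $\rho'_v>0$ be the supremum of the odds at $v$ over its non-vertex points. Iterating closed walks gives $\rho'_v\ge t_v$, so $\rho'_v\ge\sigma_v$. Also $g(\rho'_u)\le\rho'_v$ along every arc. Hence $\rho'_v\ge\rho_v$ for all $v$.

(d) For a walk of length at most $2n$, the map $g_w$ is a ratio of affine functions with integer coefficients of polynomial length. If $t(w)$ is finite and positive, it is a root of a nonzero polynomial of degree at most two with such coefficients, so it is moderate. Therefore each $\rho_v$ is $0$, $\infty$ or moderate. This gives $\kappa$.

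For rational $\rho>0$, we have $t_v>\rho$ exactly when some closed walk at $v$ of length at most $2n$ has $g_w(\rho)>\rho$. The maps are monotone, so dynamic programming over the length decides this. Binary search then determines whether $t_v$ is $0$ or $\infty$, and otherwise finds it to any relative accuracy. The maps do not increase relative errors. A second dynamic program, over walks of length less than $2n$, approximates the $\rho_v$. ∎

### States of value one

A *face* is the closure of a cell. We regard it as a visible state together with a nonempty set of hidden states. For a region $F$, let $R_F$ be the value of the following stopping problem: the agent stops, names a face contained in $F$, and wins if that face contains the true pair $(x,y)$. Put $\mathrm{Sure}(F)=\{s:R_F(s)=1\}$.

**Lemma 3.** *The set $Z=\mathrm{Sure}(F)$ is a region and is computable in polynomial time. In its cell graph, every cell reaches a cell of $F$. There is a moderate $\delta\le1$ such that*

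$$R_F(s)\le1-\delta\,b_{\min}(s)\quad\text{for all }s\notin Z.\tag{3}$$

*Proof:* Start with $Z=\mathcal S$ and $\delta=1$. While some cell $c\subseteq Z$ reaches no cell of $F$, delete $c$ and recompute the graph. If $c$ is a vertex, also delete the adjacent open cell. There are at most $3n$ rounds.

We show that a round preserves (3) with $\delta$ replaced by $\delta\kappa\mu$. Let $Q$ be the set of cells reachable from $c$. Form $C(Q)$, with an extra seed in $c$ if $c$ is open. This is a trap that meets $c$ and avoids $F$.

At an extreme point $e$ of this trap, stopping pays at most $1-\kappa$. An unsafe action has a successor outside $Z$, whose unnormalized belief $bB_o$ has all positive coordinates at least $\kappa\mu$. By (3), that action has $P_aR_F(e)\le1-\delta\kappa\mu$. Lemma 1 gives $R_F\le1-\delta\kappa\mu$ at a point of $c$. A nonnegative concave function $f$ on $[0,1]$ satisfies $f(p)\ge\min(p,1-p)\max f$. Applying this to $1-R_F$ proves (3) on the deleted cells.

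At termination, if $Z$ is nonempty, the minimizers of $R_F$ on $Z$ form a trap, since $R_F$ is continuous and excessive. By Lemma 2(a) this trap meets $F$. So the minimum is $1$. ∎

### Cores

For a cell $c$ with closure $\bar c$, let $Z_c=\mathrm{Sure}(\bar c)$. By Lemmas 2(a) and 3, every trap of $Z_c$ meets $\bar c$.

Call $c$ *anchored* if it is a vertex, or if it is an open cell on which some merging action is safe for $Z_c$. For an anchored cell, choose a strongly connected component $Q$ of the cell graph of $Z_c$ that is reachable from $c$ and has no outgoing edge. The *core* of $c$ is $C_c=C(Q)$, formed without an extra seed.

**Lemma 4.** *The core $C_c$ is a trap of $Z_c$. For every continuous, convex, excessive $W$ and every $e\in C_c$,*

$$W(e)=\min_{Z_c}W=\min_{\bar c}W.$$

*Proof:* We first show that $C_c$ is nonempty. This is clear if $Q$ contains a vertex. Otherwise Lemma 3 shows that $c$ is open and belongs to $Q$. Take a simple cycle of cells through $c$ that starts with a matrix having a positive column. Traversing it twice gives a closed walk of length at most $2n$ at each port of $c$.

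The product of the matrices along this walk is not diagonal. If it were, its first factor would have a nonnegative inverse, and hence only one positive entry per column. So $g_w(\rho)/\rho$ is strictly decreasing. Neither walk has $t(w)=\infty$, because $Q$ contains no vertex. The two thresholds are therefore finite and reciprocal. The belief with these odds lies in $C_c$.

Next we claim that if $c$ is the open cell at $x$, then *some state $(x,\pi)$ lies in the hull of every trap of $Z_c$.* For each $j$ there is a policy that starts with the safe merging action and later stops at $x$, with probability at least $1-1/j$ from either hidden state. Let $T_j(y,y')$ be its probability of stopping in $(x,y')$ from $(x,y)$. Because the first action is merging, both rows of $T_j$ dominate $\mu$ times a common nonnegative vector whose mass tends to $1$. A subsequence therefore converges to a stochastic matrix $T$ with a positive column. The powers of $T$ converge to a matrix with two equal rows $\pi$.

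Fix a trap $C$ and a hidden state $y$. Choose $\zeta>0$ so that $P_aR_{\bar c}\le1-\zeta$ for all unsafe actions at the extreme points of $C$, with $\zeta\le1$. Consider the stopping problem that pays $1-\zeta+\zeta b(y)$ at $x$ and $0$ elsewhere. Its value is at most $R_{\bar c}$. By Lemma 1, its value on $C$ is at most $1-\zeta+\zeta\max_{(x,b)\in C}b(y)$. Repeating the policies above shows that its value at $x$ is at least $1-\zeta+\zeta\pi(y)$. Comparing these bounds for both $y$ proves the claim.

Now let $M$ be the set of minimizers of $W$ on $Z_c$. It is a trap, so it meets $\bar c$. We show that it meets a cell of $Q$. If $M$ meets $c$, this follows from Lemma 2(a). Otherwise $c$ is open, and convexity makes $M\cap\bar c$ a single vertex. By the claim, this vertex is $(x,\pi)$ and lies in the hull of $C_c$. It therefore lies in $C_c$, and so in $Q$.

Thus $M$ meets every cell of $Q$. Lemma 2(c) puts $C_c$ in the hull of $M$, and convexity finishes the proof. ∎

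### Planning algorithm

The input is a stopping problem, an initial state $s_0$ and a rational $\varepsilon\in(0,1)$.

1. Put the system in normal form. Let $\eta=\varepsilon^62^{-\mathrm{poly}(L)}$ be the number defined in (5) below. Choose the least $k\ge3$ such that $\tau=2^{-k}$ satisfies $36\tau\le\eta$. Put $h=1/\lceil n/\varepsilon\rceil$ and $\sigma=h/(4k)$.

2. Find the anchored cells. Compute an approximation $\tilde e$, within $\tau$, of each extreme point $e$ of each core.

3. For $1\le j<k$, divide $[2^{-j-1},2^{-j}]$ and its mirror image under $p\mapsto1-p$ into $8/\sigma$ equal pieces each. Let $\mathcal U$ be the set of continuous functions $U$ on $\mathcal S$ such that, at each $x$:
   - $U\in[0,2]$ at $p=0$, and $U$ is constant on $[0,\tau]$ and on $[1-\tau,1]$;
   - on each piece, $\partial_pU=\sum_{i\le k}c_iz^i$ with $|c_i|\le4\cdot2^{-i}$, where $z\in[0,1]$ is the rescaled position in the piece.

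4. Minimize $U(s_0)$ over $U\in\mathcal U$, subject to the following constraints at all states $s$ for which $p$ is a multiple of $\tau$:
   - $U(s)\ge G(s)$;
   - $P_aU(s)\le U(s)+14\tau$ for every action $a$;
   - $U(\tilde e)\le U(s)+15\tau$ whenever $c$ is anchored, $s\in\bar c$, and $e$ is an extreme point of $C_c$.

   Return the minimum.

Every $U\in\mathcal U$ is $8$-Lipschitz. Step 4 is a linear program with $O(n^2k^3/\varepsilon)$ variables.

## Consistency results

We show that the program has a feasible solution close to $V$, and that no feasible solution falls much below $V$.

### A smooth upper bound

Convolving $V$ with a smooth kernel need not preserve excessivity. We instead apply a concave function to the coordinates of the vectors in $K_x$. This preserves excessivity, and a suitable choice moves every kink of $V$. Averaging over the size of the move then smooths all the kinks.

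**Theorem 1.** *There is a convex, $1$-Lipschitz, excessive $W$ with $V\le W\le V+\varepsilon$, and there is $U\in\mathcal U$ with $W\le U\le W+14\tau$.*

*Proof:* Let $m_x=\min_bV(x,b)$ and $N(u)=|\{x:m_x<u\}|$. For $t\in[0,h]$, define

$$\psi_t(v)=1-\int_v^1e^{-tN(u)}\,du,\qquad W_t(x,b)=\max_{\alpha\in K_x}b\cdot\psi_t(\alpha),$$

where $\psi_t$ acts on each coordinate. The function $\psi_t$ is increasing and concave, and $v\le\psi_t(v)\le\min(1,v+nt)$. So $W_t$ is convex and $1$-Lipschitz, and $V\le W_t\le V+\varepsilon$. If $\alpha_o$ attains the maximum at each successor, Jensen's inequality and (1) give

$$P_aW_t(x,b)=b\cdot\sum_oB_o\psi_t(\alpha_o)\le b\cdot\psi_t(\bar\alpha)\le W_t(x,b).$$

Thus $W_t$ is excessive.

*A formula for $W_t$.* Fix $x$ and write $m=m_x$. The set $K_x$ is compact, convex and downward closed in $[0,1]^2$. It contains $(m,m)$, and no point with both coordinates above $m$. So the concave function $\alpha\mapsto b\cdot\psi_t(\alpha)-\psi_t(m)$ can be positive on $K_x$ only in the quadrants $\alpha(0)\le m\le\alpha(1)$ and $\alpha(1)\le m\le\alpha(0)$. It cannot be positive in both, since it would then be positive at a diagonal point of $K_x$. Hence

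$$W_t=\psi_t(m)+H_t^++H_t^-,$$

where $H_t^+$ and $H_t^-$ are its maxima over the two quadrants. The two terms are symmetric, so we treat $H_t^+$.

Let $\bar u=\max_{\alpha\in K_x}\alpha(1)$. For $u\in[m,\bar u]$, let $\varphi(u)$ be the largest $v\le m$ with $(v,u)\in K_x$. The function $\varphi$ is continuous, concave and nonincreasing, and $\varphi(m)=m$. Along the curve $(\varphi(u),u)$, the objective is concave in $u$ and starts at $0$. Its maximum is therefore the integral of the positive part of its derivative:

$$H_t^+(p)=\int_m^{\bar u}\big[p\,e^{-it}-(1-p)\,c\,e^{-jt}\big]_+\,du.$$

Here $i=N(u)$, $j=N(\varphi(u))$ and $c=|\varphi'(u)|$ depend on $u$ but not on $t$ or $p$. Also $\int_m^{\bar u}(1+c)\,du\le(1-m)+m=1$.

For $u>m$, the state $x$ is counted by $N(u)$ but not by $N(\varphi(u))$. Thus $i-j\ge1$, which is the reason for our choice of $\psi_t$. With $\theta=\ln(p/(1-p))$, we obtain for almost every $p$

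$$\partial_pH_t^+=\int_m^{\bar u}\big(e^{-it}+ce^{-jt}\big)\,\mathbf 1\Big\{t<\frac{\theta-\ln c}{i-j}\Big\}\,du.\tag{4}$$

The indicator is $1$ when $c=0$.

*Averaging.* Let $t$ be Gaussian with mean $h/2$ and variance $\sigma^2$. Let $\bar t$ be the nearest point of $[0,h]$, and put $W=\mathbb E\,W_{\bar t}$. This function has all the stated properties.

Let $f(p)$ be the expectation of the right side of (4) plus its counterpart for $H^-_t$, using the unclipped variable $t$. We have $\Pr(t\ne\bar t)\le2e^{-2k^2}$ and $\mathbb Ee^{2n|t|}\le7$. By Cauchy–Schwarz, for almost every $p$,

$$|f-\partial_pW|\le\mathbb E\big[3e^{n|t|}\mathbf 1\{t\ne\bar t\}\big]\le3\sqrt{14}\,e^{-k^2}\le\tau.$$

Let $\mathcal N$ be the standard normal distribution function. For $0\le l\le n$,

$$\mathbb E\big[e^{-lt}\mathbf 1\{t<T\}\big]=e^{-lh/2+l^2\sigma^2/2}\;\mathcal N\Big(\frac{T-h/2+l\sigma^2}{\sigma}\Big).$$

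The first factor is at most $1$. The function $\mathcal N$ is entire, and $|\mathcal N(z)|\le2$ when $|\operatorname{Im}z|\le1$. Since $i-j\ge1$, the function $f$ extends analytically in $\theta$ to the strip $|\operatorname{Im}\theta|\le\sigma$, where $|f|\le4$.

*Approximation.* Take a piece with left end $p_0$. The complex disc about $p_0$ whose radius is twice the length of the piece has radius at most $\sigma\min(p_0,1-p_0)/4$. On it,

$$|\operatorname{Im}\theta|\le|\arg p|+|\arg(1-p)|\le2\arcsin(\sigma/4)<\sigma.$$

Cauchy's estimate bounds the Taylor coefficients of $f$ in the rescaled variable by $4\cdot2^{-i}$. So the Taylor polynomial of degree $k$ is within $4\tau$ of $f$ on the piece.

Use these polynomials as $\partial_pU$. The error in the derivative is at most $5\tau$ on the pieces. It is at most $1$ on the two end intervals, which have total length $2\tau$. Setting $U=W+7\tau$ at $p=0$ completes the proof. ∎

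### Approximate solutions are upper bounds

Take $\kappa$ and $\delta$ from Lemmas 2 and 3, valid for all regions, and define

$$\xi=\frac{\delta\mu}{3n},\quad d_1=\frac{\varepsilon\xi\kappa}{2},\quad p_1=\frac{d_1}{52},\quad d_2=\frac{\varepsilon\xi\mu\,p_1d_1^2}{144},\quad d_3=\frac{d_2(p_1\mu)^2}{16},\quad\eta=d_3\Big(\frac\mu2\Big)^{2n}.\tag{5}$$

Thus $\eta\le d_3\le d_2/2$, $d_2\le d_1/4$ and $d_1\le\varepsilon$.

**Theorem 2.** *Let the system be in normal form. Let $U$ be $8$-Lipschitz, with $U\ge G$ and $P_aU\le U+\eta$ for all $a$. Suppose that $U(e)\le U(s)+\eta$ for every anchored cell $c$, every $s\in c$ and every extreme point $e$ of $C_c$. Then $V\le U+3\varepsilon$.*

*Proof:* Suppose not. We perturb $V-U$ by two potentials and study the states where the result is nearly maximal.

Let $\Phi$ be the average of $R_{\bar c}$ over all $3n$ cells. It is convex, $1$-Lipschitz and excessive. If $a$ is unsafe for $Z_c$ at $s\in Z_c$, then (3) gives

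$$\Phi(s)-P_a\Phi(s)\ge\xi\,b_{\min}(s).\tag{6}$$

The second potential is

$$\Gamma(x,b)=\min\Big\{\sum_yb(y)\alpha(y)^2:\ \alpha\in K_x,\ b\cdot\alpha=V(x,b)\Big\}.$$

It takes values in $[0,1]$ and satisfies $V^2\le\Gamma\le V^2+p(1-p)$. Put

$$\Psi=V-U+\varepsilon(\Gamma-\Phi),\qquad d=\sup\Psi-\Psi.$$

Our assumption gives $\sup\Psi>2\varepsilon$. So $d(s)\le\varepsilon$ implies $V(s)>U(s)\ge G(s)$.

Call $a$ *conserving* at $s$ if $P_aV(s)=V(s)$. For such an action, let $\alpha_o$ attain $\Gamma$ at each successor, choosing $\alpha_o\in K_{x(o)}$ arbitrarily when $bB_o=0$. By (1), $\bar\alpha\in K_x$, and $b\cdot\bar\alpha=V(s)$. The variance decomposition gives

$$P_a\Gamma(s)=\sum_yb(y)\bar\alpha(y)^2+D\ge\Gamma(s)+D,$$

where

$$D=\sum_{y,o,y'}b(y)B_o(y,y')\big(\alpha_o(y')-\bar\alpha(y)\big)^2.$$

Hence every conserving action satisfies

$$P_ad(s)+\varepsilon D+\varepsilon\big(\Phi(s)-P_a\Phi(s)\big)\le d(s)+\eta.\tag{7}$$

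All three terms on the left are nonnegative.

We will use the following observation twice.

(∗) *There is no nonempty closed set $C$ such that every extreme point has $d\le\varepsilon$ and has all its successors under conserving actions in $C$.*

Indeed, let $u$ be the largest of the numbers $G(e)$ and $P_aV(e)$, over extreme points $e$ and actions $a$ that are not conserving at $e$. Then $u<\max_eV(e)$, while Lemma 1 gives $V\le u$ on $C$.

*Step 1: every core has an extreme point with $d>d_1$.* Otherwise (7) shows that every conserving action at an extreme point of $C_c$ has $\Phi-P_a\Phi<\xi\kappa$. By (6) and Lemma 2(d), the action is safe for $Z_c$. Since $C_c$ is a trap, this contradicts (∗).

Let $c$ be anchored, let $s\in c$, and put $m_c=\min_{\bar c}V$. At each extreme point $e$ of $C_c$, Lemma 4 gives $V(e)=m_c$ and $\Phi(e)\le\Phi(s)$. Also $\Gamma(e)\ge m_c^2$ and $U(e)\le U(s)+\eta$. Choosing $e$ with $d(e)>d_1$, we get

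$$d_1<d(s)+\eta+\big(V(s)-m_c\big)+\big(\Gamma(s)-m_c^2\big).\tag{8}$$

*Step 2: if $d(s)\le d_1/4$, then $p\in[p_1,1-p_1]$.* At a vertex the last two terms of (8) vanish, so $d>d_1/2$ there. At distance $q$ from a vertex, $\Gamma$ exceeds its value at the vertex by at most $3q$. So $\Psi$ exceeds its value there by at most $13q$. Thus $d(s)\le d_1/4$ forces $q\ge d_1/52$.

*Step 3: if $d(s)\le d_2$, no conserving action at $s$ is merging.* By Step 2, $s$ lies in an open cell $c$ and $b_{\min}(s)\ge p_1$. Let $a$ be conserving. Since $2d_2/\varepsilon<\xi p_1$, inequalities (6) and (7) show that $a$ is safe for $Z_c$.

Suppose that $a$ is merging. Then $c$ is anchored. Put $\omega=|\bar\alpha(0)-\bar\alpha(1)|$. A positive column contributes at least $p_1\mu\omega^2/2$ to $D$, and (7) gives $D\le2d_2/\varepsilon$. Hence $\omega\le d_1/6$. We also have

$$m_c\ge\min_y\bar\alpha(y),\qquad V(s)\le\max_y\bar\alpha(y),\qquad\Gamma(s)\le\max_y\bar\alpha(y)^2.$$

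So the right side of (8) is at most $2d_2+3\omega\le d_1$, a contradiction.

*Step 4: the remaining actions give a finite closed set.* Let $J=p(1-p)$, $\Psi'=\Psi-d_2J$ and $d'=\sup\Psi'-\Psi'$. Then $d\le d'+d_2/4$.

Suppose that $d'(s)\le d_3$, and let $a$ be conserving at $s$. Then $d(s)\le d_2$, so $a$ is not merging. From (7),

$$P_ad'(s)+d_2\big(J(s)-P_aJ(s)\big)\le d'(s)+\eta\le2d_3.\tag{9}$$

Let $\pi_o$ be the posterior probability, given $o$, that the hidden bit was $1$ before the step. By the normal form, the successor has $p$-coordinate $\pi_o$ or $1-\pi_o$. So $J-P_aJ$ is the variance of $\pi_o$. If some $B_o$ has unequal row sums $l_0$ and $l_1$, this variance is at least

$$|bB_o|(\pi_o-p)^2=\frac{p^2(1-p)^2(l_1-l_0)^2}{|bB_o|}\ge\frac{(p_1\mu)^2}{4},$$

which contradicts (9). Thus every $B_o$ has equal row sums. Each successor $s'$ then has $p$-coordinate $p$ or $1-p$, and has probability at least $\mu$. By (9), $d'(s')\le(d'(s)+\eta)/\mu$.

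Start from a state with $d'\le\eta$. Let $C$ be the set of states reachable from it by at most $2n$ conserving steps. By induction, these states have $d'\le(2/\mu)^{2n}\eta=d_3$ and lie in $\mathcal X\times\{p,1-p\}$. That set has at most $2n$ elements, so $C$ is closed under conserving steps. This contradicts (∗). ∎

## Complexity Analysis

We first bound the running time and treat the four objectives. We then show how slow the corresponding policies can be.

### Computational Complexity

**Lemma 5.** *The planning algorithm runs in time $\mathrm{poly}(L,1/\varepsilon)$ and returns $V(s_0)$ with error at most $4\varepsilon$.*

*Proof:* The function $U$ of Theorem 1 is feasible. The first two constraints follow from $G\le W\le U\le W+14\tau$ and the excessivity of $W$. For the third, Lemma 4 gives

$$U(\tilde e)\le W(e)+15\tau\le W(s)+15\tau\le U(s)+15\tau.$$

So the minimum is at most $V(s_0)+\varepsilon+14\tau$.

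Now let $U$ be any feasible solution. It is $8$-Lipschitz with $|U|\le10$. The function $w\mapsto|w|U(x,w/|w|)$ has partial derivatives at most $18$ in absolute value, so $P_aU$ is $36$-Lipschitz. Passing to the nearest multiple of $\tau$ shows that $U+5\tau$ satisfies the hypotheses of Theorem 2. So the minimum is at least $V(s_0)-3\varepsilon-5\tau$.

Lemmas 2 and 3 make Step 2 polynomial. The program in Step 4 has polynomially many bounded variables, and each constraint has polynomial bit length. Such a program is solvable in polynomial time if a violated constraint can be found in polynomial time (Grötschel, Lovász, and Schrijver 1988).

For a rational candidate $U$, each family of constraints is an inequality for a piecewise rational function of the single variable $p$. Its breakpoints are those of $G$ and $U$ and their preimages under the belief updates. They are rational and polynomially many, and the degrees and coefficient lengths are polynomial. Real root isolation therefore finds a violating multiple of $\tau$, if there is one. ∎

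A goal objective is a stopping problem with $G=1$ at the goal and $G=0$ elsewhere. A discounted objective reduces to a goal objective: after each step, end the process with probability $\lambda$, and in that case enter the goal with probability equal to the reward. The other two objectives need more work.

**Lemma 6.** *The average reward value can be approximated within $\varepsilon$ in time $\mathrm{poly}(L,1/\varepsilon)$.*

*Proof:* Form a graph whose at most $4n$ nodes are the pairs $(c,y)$, where $c$ is a cell and $y$ has positive probability in $c$. A pair $(c,a)$ contributes an arc $(c,y)\to(c',y')$ whenever some $o$ leads from $c$ to $c'$ and has $B_o(y,y')>0$. Repeatedly delete any pair $(c,a)$ that contributes an arc between different strongly connected components. Call the remaining pairs *allowed*, and call a cell *live* if it has an allowed action. Each component $H$ of nodes with live cells is closed under allowed actions.

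Put

$$q=\frac{(\mu/|\mathcal A|)^{4n}}{4n},\qquad\ell=\Big\lceil\frac{4n+1}{q\varepsilon^2}\Big\rceil,\qquad\lambda=\frac{\varepsilon^2}{\ell}.$$

Taking the live cells as visible states, with only allowed actions, gives another system with one hidden bit. Let $\gamma_H$ be its largest $\lambda$-discounted value from a known initial node in $H$. Since $\lambda$ has polynomial bit length, Lemma 5 approximates $\gamma_H$.

For a live cell $c$, let $\alpha_c(y)=\gamma_H$ if $(c,y)\in H$, and let $\alpha_c(y)=0$ if $(c,y)$ is not a node. Consider the stopping problem on the original system that offers the zero vector and each $\alpha_c$ at the visible state of $c$. Let $V$ be its value, and let $v$ be the average reward value. We prove that

$$V(s_0)-5\varepsilon\le v(s_0)\le V(s_0).$$

This suffices, after rescaling $\varepsilon$, because changing each $\gamma_H$ by at most $\varepsilon$ changes $V$ by at most $\varepsilon$.

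*Upper bound.* Take optimal $N$-step policies, and let $\nu$ be a weak limit point of their average occupation measures on $\mathcal S\times\mathcal A$. Since $P_a$ preserves continuity, $\nu$ is invariant. By Fatou's lemma, its mean reward is at least $v(s_0)$. Since $V$ is continuous and excessive, $\int V\,d\nu\le V(s_0)$.

Run the stationary process given by $\nu$, drawing the initial hidden bit from the initial belief. This induces a circulation on the graph. It is positive exactly on the arcs contributed by pairs $(c,a)$ of positive $\nu$-measure. Each such arc lies on a cycle of such arcs, so none of these pairs is ever deleted.

Given the initial belief and an initial node in $H$, the expected discounted reward is therefore at most $\gamma_H$. By stationarity, the mean reward is at most $\int b\cdot\alpha_c\,d\nu\le\int V\,d\nu$.

*Lower bound.* We first construct an allowed policy whose average reward is almost surely at least $\gamma_H-4\varepsilon$ from every node of $H$. We may assume $\gamma_H\ge4\varepsilon$.

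A discounted reward is a mixture of $N$-step averages with weights $\lambda^2N(1-\lambda)^{N-1}$. The lengths $N\le\ell/\varepsilon$ have total weight at most $\varepsilon$. So for some $N>\ell/\varepsilon$, an allowed policy started in $H$ has expected $N$-step average at least $\gamma_H-\varepsilon$.

Put $z_t=r_t-\gamma_H+3\varepsilon\in[-1,1]$. Call $i<N$ *good* if $z_i+\dots+z_j\ge0$ for all $i\le j<N$. There are at least $\sum_{t<N}z_t$ good indices. To see this, scan from the left, removing one term at a good index and a block of negative sum at any other index.

The expected number of good indices is thus at least $2\varepsilon N$. Hence some $i\le N-\ell$ is good with probability at least $\varepsilon$. Conditioning on the history and the hidden bit at time $i$ gives a node $(c^*,y^*)\in H$ and an allowed policy from it. With probability at least $\varepsilon$, this policy keeps all partial sums of $z_t$ nonnegative for $\ell$ steps.

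Now repeat the following trial. Play a uniformly random number of steps, between $1$ and $4n$, with uniformly random allowed actions. If the cell is then $c^*$, run the policy above for $\ell$ steps or until its partial sum becomes negative.

The random steps end in $(c^*,y^*)$ with probability at least $q$. So, whatever the past, a trial has expected length at least $q\varepsilon\ell\ge(4n+1)/\varepsilon$. Its length is bounded, and its sum of $z_t$ is at least $-(4n+1)$. The strong law for bounded martingale differences gives an average reward of at least $\gamma_H-4\varepsilon$.

It remains to treat a live cell whose two nodes lie in different components $H$ and $H'$, say with $\gamma_H\ge\gamma_{H'}$. Run the policy for $H$. Switch to the policy for $H'$ if the running average falls below $\gamma_H-5\varepsilon$ at any time after $T$. For large $T$, the probability of switching from a start in $H$ is at most $\varepsilon$. From a start in $H'$, the average is at least $\gamma_{H'}-5\varepsilon$ whether or not a switch occurs.

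Each vector $\alpha_c$ is thus achieved within $5\varepsilon$ in both coordinates by a single policy. Following a near-optimal stopping policy and then this policy proves the lower bound. ∎

**Lemma 7.** *Given a parity objective, one can compute in polynomial time a region $F$ such that the value equals $R_F$.*

*Proof:* For each even priority $i$, let $E_i$ be the event that $i$ occurs infinitely often and no smaller priority ever occurs. By convexity, the set $F_i$ on which $E_i$ has value $1$ is a region.

Given a policy and a history, call a hidden state *$i$-good* if the rest of the policy achieves $E_i$ from it with probability at least $1-\zeta$. There are finitely many faces. So we can fix $\zeta>0$ such that the $i$-good states, if there are any, always form a face contained in $F_i$.

To compute $F_i$, make the visible states of priority below $i$ absorbing, and let $\mathcal S_i$ be the set of states of priority $i$. For a region $Z$, let $\Theta(Z)$ be the region of states having an action with all successors in $\mathrm{Sure}(Z\cap\mathcal S_i)$.

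If $Z\subseteq\Theta(Z)$, then from any face in $Z$ the agent can take at least one step, reach $\mathcal S_i$, and name a correct face in $Z$, with arbitrarily small error. Repeating this with summable errors shows that $Z\subseteq F_i$. Conversely, suppose that a policy misses $E_i$ with probability $\beta$. Stop at the first visit to $\mathcal S_i$ after time $0$ and name the $i$-good face. This fails with probability at most $\beta/\zeta$, so $F_i\subseteq\Theta(F_i)$. Thus $F_i$ is the greatest fixed point of the monotone map $\Theta$, and $O(n)$ uses of Lemma 3 compute it.

Put $F=\bigcup_iF_i$. The parity value is at least $R_F$, because the agent can win with probability arbitrarily close to $1$ after naming a correct face.

For the converse, fix a policy. Let $E_{i,t}$ be the event that $E_i$ holds from time $t$ onward. These events increase with $t$, are disjoint for different $i$, and have the winning event as their union. They depend only on the observations. So for any $\beta>0$ and all large $t$, there are disjoint events $A_i$, determined by the history up to time $t$, with $\sum_i\Pr(A_i\triangle E_{i,t})\le\beta$. On $A_i$, stop at time $t$ and name the $i$-good face. This succeeds with probability at least $\sum_i\Pr(E_{i,t})-\beta-\beta/\zeta$. Let $t\to\infty$ and then $\beta\to0$. ∎

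**Theorem 3.** *For systems with one hidden bit, the value of a goal, discounted, average or parity objective can be approximated within $\varepsilon$ by a deterministic algorithm in time $\mathrm{poly}(L,1/\varepsilon)$. For goal and parity objectives, whether the value equals $1$ can be decided in time $\mathrm{poly}(L)$.*

*Proof:* Lemma 5 and the reductions following it handle goal and discounted objectives. Lemma 6 handles average reward, and Lemmas 5 and 7 handle parity. The exact statement follows from Lemmas 3 and 7. ∎

### Policy Complexity

Let $\mathrm{tow}(1)=2$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$.

**Theorem 4.** *For each $m$ there is a system with $m+2$ visible states, two actions, and probabilities that are multiples of $1/4$, with the following properties. Its goal value is $1$, but no policy reaches the goal in fewer than $\mathrm{tow}(m)$ steps with probability above $1/2$.*

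*Proof:* The visible states are $1,\dots,m$, an absorbing goal $m+1$, and an absorbing failure state. The system starts in state $1$ with hidden bit $0$.

At state $i$, the action *wait* stays at $i$ with matrix $\frac14\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. With the remaining probability it visibly restarts the system. The action *go* fails if the hidden bit is $0$. Otherwise it moves to $i+1$ and resets the bit to $0$.

It suffices to consider deterministic policies. Between restarts, such a policy is described by the number $n_i$ of waits at each state $i$. After $j$ waits, the unnormalized belief is $4^{-j}(1,j)$ times the probability of entering $i$. Within a round that can succeed, the ratio of the probability of success to the probability of failure at $i$ is therefore

$$n_i\prod_{j>i}n_j4^{-n_j}.$$

Choosing $n_m,n_{m-1},\dots,n_1$ in turn makes all these ratios as large as we wish. Repeating that round shows that the value is $1$.

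If success is more likely than failure in a round, every ratio exceeds $1$. Then $n_m\ge2$ and $n_i>4^{n_{i+1}}/n_{i+1}\ge2^{n_{i+1}}$, so $n_1\ge\mathrm{tow}(m)$. Under a shorter deadline, every round is at least as likely to fail as to succeed. Summing over rounds proves the claim. ∎

## Final Discussion

With one hidden bit, optimal values over an unbounded horizon can be approximated in polynomial time, as they can for fully observable systems. Theorem 4 shows why the core constraints are needed: on its examples, a horizon with polynomially many bits misses the value by at least $1/2$.

The closest earlier work concerns multiple-environment MDPs, in which the hidden part never changes. For two environments, Raskin and Sankur (2014) decide value one in polynomial time and approximate the value in doubly exponential space. They also prove NP-hardness when the accuracy is written in binary. Chatterjee et al. (2025) treat any number of environments. These papers take the worst case over environments, which by the minimax theorem is the minimum of our value over $p$. Evaluating $O(1/\varepsilon)$ priors with Theorem 3 therefore solves the two-environment approximation problem in time $\mathrm{poly}(L,1/\varepsilon)$.

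Other approximation results allow larger hidden parts but restrict the dynamics. They assume that a known state stays known (Fijalkow et al. 2026), that the state is revealed repeatedly (Asadi et al. 2025; Asadi, Chatterjee, and Lurie 2026), or that a Doeblin condition holds (Chatterjee et al. 2026). Theorem 3 makes none of these assumptions.

Several of our tools have earlier sources. Linear programming over a basis of functions goes back to Schweitzer and Seidmann (1985). The deletion loop in Lemma 3 follows the classical algorithm for MDPs (de Alfaro 1997), and its limit edges resemble the iteration operation of Gimbert and Oualhadj (2010). The search over cycles is in the spirit of Aspvall and Shiloach (1980). Smoothing by averaging a family of supersolutions is an idea of Krylov (2000), who uses a different family. Lemma 6 uses invariant measures as in Renault and Venel (2017), and a counting argument of Pliss (1972).

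The result has limits. The algorithm returns a value rather than a controller, and we have not optimized the degree of its running time. It takes exact nonnegative operators as input, so it does not apply directly to the signed estimates produced by spectral learning. Lemma 6 needs observed rewards. Finally, both the smoothing argument and the computation of cores use that the beliefs at each visible state form an interval, and we make no claim for larger hidden parts.
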